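\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\W}{\mathbf{W}^{[1,d]}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\jn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}

\title{Detecting Low-Degree Truncation\\ of Arbitrary Product Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given samples, we wish to decide whether they come from a known distribution $\mu$ over $\R^n$, or from $\mu$ conditioned on an unknown polynomial threshold function (PTF) of constant degree $d$. De, Li, Nadimpalli and Servedio (STOC 2024) solved this problem with $O(n^{d/2})$ samples when $\mu$ is a hypercontractive i.i.d.\ product distribution and the volume of the PTF is not too close to $0$ or $1$. We remove all assumptions on the marginals and determine the optimal dependence on $n$:
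\begin{itemize}
\item For \emph{every} product distribution $\mu$, truncation by a degree-$d$ PTF of volume between $\eps$ and $1-\eps$ can be detected in polynomial time from $(n\log n)^{d/2}\cdot\mathrm{poly}(1/\eps)$ samples. All constants depend only on $d$.
\item For every large $n$ there is an i.i.d.\ product distribution for which $\Omega((n\log n)^{d/2})$ samples are necessary, even at volume exactly $1/2$.
\end{itemize}
The algorithm rests on an extension of a theorem of Gotsman and Linial. Under any product distribution, a degree-$d$ PTF of volume between $\eps$ and $1-\eps$ has weight $\Omega_d(\eps^{2d+3})$ on Efron--Stein levels $1$ through $d$. We also show that in the hypercontractive case, $O(n^{d/2}/\eps^2)$ samples suffice for every volume in $(0,1-\eps]$.
\end{abstract}

\section{Introduction}

Data are \emph{truncated} when an observation is recorded only if it lies in a certain set. Estimation from such data is a classical subject in statistics, and efficient high-dimensional estimators have been developed over the last decade \cite{DGTZ18,KTZ19}. A more elementary task is to notice that truncation has occurred. Here a background distribution $\mu$ is known, and the samples come either from $\mu$ or from $\mu|_f$, which is $\mu$ conditioned on $f=1$ for an unknown $f$ in a given class. We call $\vol(f):=\Pr_\mu[f=1]$ the \emph{volume} of $f$.

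This paper concerns the class of degree-$d$ \emph{polynomial threshold functions} (PTFs), that is, functions $f(x)=\one\{p(x)\ge0\}$ with $p$ a real polynomial of degree at most $d$. For any $\mu$, a VC-dimension argument detects such a truncation from $O_d(n^d/\eps^2)$ samples whenever $\vol(f)\le1-\eps$ \cite[Observation~1]{DLNS24}. This is enough data to learn a PTF, and the argument gives no efficient algorithm.

\medskip\noindent\textbf{Prior Work: Hypercontractive Marginals.}
De, Li, Nadimpalli and Servedio \cite{DLNS24} gave an efficient algorithm using only $O(n^{d/2}/\eps^2)$ samples. It applies when $\mu$ is a hypercontractive i.i.d.\ product distribution and $2^{-n^{1/\Theta(d)}}\le\vol(f)\le1-\eps$. They also proved that $\Omega(n^{d/2})$ samples are needed on the Boolean cube.

Their test compares moments of degree at most $d$, and hypercontractivity guarantees that truncation moves these moments. This excludes natural examples. For sparse data, such as bits with bias $1/n$, the hypercontractivity constant grows polynomially with $n$. For Cauchy marginals there are no moments to compare.

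\medskip\noindent\textbf{This Work: Arbitrary Marginals.}
We show that for volumes bounded away from $0$ and $1$, independence alone gives the square-root saving over learning. The price is a factor $(\log n)^{d/2}$, and this factor is necessary.

\subsection{Our Results}

\noindent\textbf{An Efficient Algorithm.}
In our main theorem the marginals may differ from one another, depend on $n$, and have arbitrary atoms and tails.

\begin{theorem}[Upper bound, informal version of Theorem~\ref{thm:ub}]\label{thm:ub-informal}
Fix $d$. For every known product distribution $\mu$ over $\R^n$, a polynomial-time algorithm with
\[
O_d\big((n\log n)^{d/2}\cdot\eps^{-O(d^2)}\big)
\]
samples distinguishes $\mu$ from $\mu|_f$, where $f$ is an unknown degree-$d$ PTF with $\eps\le\vol(f)\le1-\eps$. If each marginal is supported on a bounded number of points, with arbitrary probabilities, then $O_d(n^{d/2}\eps^{-(2d+3)})$ samples suffice.
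\end{theorem}

To our knowledge, the best previous bound for general product distributions was of order $n^d$, even without a restriction on running time.

\medskip\noindent\textbf{A Matching Lower Bound.}
The rate $n^{d/2}$ of \cite{DLNS24} does not hold for all product distributions.

\begin{theorem}[Lower bound, informal version of Theorem~\ref{thm:lb}]\label{thm:lb-informal}
Fix $d$. For every large $n$ there is a distribution $\nu$ on $\R$, depending on $n$, such that detecting truncation of $\nu^{\otimes n}$ by a degree-$d$ PTF of volume $1/2$ requires $\Omega_d((n\log n)^{d/2})$ samples.
\end{theorem}

Thus for fixed $d$ and fixed $\eps\in(0,1/2]$, the worst-case sample complexity over product distributions and volumes in $[\eps,1-\eps]$ is $\Theta((n\log n)^{d/2})$.

\medskip\noindent\textbf{Low-Degree Weight of PTFs.}
Gotsman and Linial \cite{GL94} showed that a degree-$d$ PTF on the uniform cube has Fourier weight $\Omega_d(1)$ on levels up to $d$, and \cite{DLNS24} extended this to hypercontractive marginals. Our analysis gives a bound that is uniform over all marginals. Let $\W[f]$ be the weight of $f$ on Efron--Stein levels $1,\dots,d$ (see Section~\ref{sec:prelim}).

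\begin{theorem}\label{thm:weight}
For every product distribution over $\R^n$ and every degree-$d$ PTF $f$,
\[
\W[f]\ \ge\ \Omega_d\big(\min\{\vol(f),1-\vol(f)\}^{2d+3}\big).
\]
\end{theorem}

\noindent\textbf{Arbitrarily Small Volume.}
Compared with \cite{DLNS24}, Theorem~\ref{thm:ub-informal} has a larger power of $1/\eps$ and needs $\vol(f)\ge\eps$. Neither loss occurs under a moment condition weaker than theirs. In that setting no lower bound on the volume is needed at all.

\begin{theorem}\label{thm:regular}
Let $\calP$ be a distribution over $\R^n$, not necessarily a product, such that $\|p\|_2\le\kappa\|p\|_1<\infty$ for all polynomials $p$ of degree at most $d$. Then $O\big(\kappa^4\binom{n+d}{d}^{1/2}/\eps^2\big)$ samples suffice to distinguish $\calP$ from $\calP|_f$ with probability $9/10$, for every degree-$d$ PTF $f$ with $0<\vol(f)\le1-\eps$. For fixed $d$, given an orthonormal basis of these polynomials, the test takes time $\mathrm{poly}(n,\kappa,1/\eps)$.
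\end{theorem}

Hypercontractivity, $\|p\|_4\le C^d\|p\|_2$, gives $\kappa=C^{2d}$ by H\"older's inequality. So Theorem~\ref{thm:regular} contains the sample bound of \cite{DLNS24}. It also covers all log-concave distributions, for which $\kappa=O_d(1)$ \cite{CW01}. Its short proof is in Appendix~\ref{app:regular}.

\subsection{Techniques}

\subsubsection{Overview of Theorem~\ref{thm:ub-informal}}

Take $\eps$ constant. The algorithm sorts each coordinate into $O(\log n)$ bins and runs a $\chi^2$-type test on the $d$-wise marginals of the binned data. There are $O((n\log n)^d)$ features, and the test needs the square root of this many samples. The work is in showing that truncation moves the mean feature vector by a constant.

The Gotsman--Linial argument correlates $f-\vol(f)$ with $p$ and loses the ratio $\|p\|_1/\|p\|_2$. For general marginals this ratio can be arbitrarily small. We therefore normalize $p$ locally. Draw $K$ independent values for each coordinate, restrict $p$ to the resulting subgrid $X\cong[K]^n$, and rescale it to a function $Q_X$ with $\|Q_X\|_2=1$. Then $\alpha:=\E\|Q_X\|_1\ge(9K)^{-d/2}$, and $Q_X$ has average correlation at least $\eps\alpha$ with $f-\vol(f)$. We must show that this correlation comes from the low-degree part of the binned function. There are two other possible sources.

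The first is that high-degree functions acquire a low-degree part when restricted to $X$. This part has $L^2$ norm about $K^{-1/2}$, which is too large compared with $\alpha$. We prove that it is almost as small in $L^s$ for a large constant $s$, using Bourgain's theorem that low-degree projections are bounded on $L^s$ in every product space. The dual norm of $Q_X$ is within a factor $K^{O(d/s)}$ of $\alpha$. Hence this error is small \emph{relative to $\alpha$} once $K$ is large.

The second is the information discarded by binning. We build the bins so that $Q_X$ is nearly determined by the bins of the sampled values, for every $p$. In one dimension, we repeatedly remove $d+1$ points that control all polynomials on the remaining points. Points removed early are the possible outliers, and they receive smaller bins. The Efron--Stein inequality then passes to $n$ dimensions with no loss in $n$, because a degree-$d$ function has total influence at most $d$ times its squared norm.

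\subsubsection{Overview of Theorem~\ref{thm:lb-informal}}

With very heavy tails, the sign of a multilinear polynomial is the sign of its largest term. We give the variables random weights on $\Theta(\log n)$ different scales. The weight of a variable determines how far into its tail it must fall in order to matter, so a test has to search $\Theta(\log n)$ parts of each tail. A second-moment calculation shows that this costs as much as having $n\log n$ variables.

\subsection{Related Work}

The closest work is \cite{DLNS24}, whose problem formulation we follow. Like them, we use the bipartite statistic of Diakonikolas, Kane and Pensia \cite{DKP23}. Detection has also been studied for convex truncations of the Gaussian \cite{DNS23} and for juntas \cite{HN23}. Lee, Mehrotra and Zampetakis \cite{LMZ26} handle non-product backgrounds by learning the truncation set. Their efficient learner needs low-degree polynomial approximations, and this approach uses as many samples as learning. Bun, Desai and Ferreira Pinto \cite{BDF26} bound the complexity of a related identity testing problem by VC dimension and Rademacher complexity. Wang, Oliveira and Gouleakis \cite{WOG26} test means under truncation, given moment assumptions.

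Several ingredients of our proofs are borrowed. Product distributions have been reduced to cubes or grids by Blais, O'Donnell and Wimmer \cite{BOW10}, by Black, Chakrabarty and Seshadhri \cite{BCS20}, and by Harms and Yoshida \cite{HY22}. Our initial rounding to quantiles is a form of the downsampling in \cite{HY22}. Noise sensitivity bounds obtained by such reductions place weight on a bounded number of levels. That is not enough here, since testing level $k$ costs $n^{k/2}$ samples, so we need weight within the first $d$ levels. The points removed in our binning are Fekete points, a special case of barycentric spanners \cite{AK08}. Lemma~\ref{lem:leak} uses Hoeffding's representation of $U$-statistics as averages of i.i.d.\ means \cite{Hoe63}. The lower bound uses the standard second-moment method \cite{IS03}.

Two questions remain open for general product distributions. We do not know the optimal dependence on $\eps$, and we do not know whether the assumption $\vol(f)\ge\eps$ can be removed.

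\section{Preliminaries}\label{sec:prelim}

Finite sets such as $[N]^n$ carry the uniform measure, and norms and inner products of functions are taken with respect to the underlying probability measure. For a distribution $\mu_i$ on $\R$, the quantile function is $q_i(u):=\inf\{t:\mu_i((-\infty,t])\ge u\}$ for $0<u<1$. A product distribution $\mu=\mu_1\otimes\dots\otimes\mu_n$ is \emph{known} if the algorithm can evaluate $q_i(u)$, $\mu_i((-\infty,t))$ and $\mu_i((-\infty,t])$. Running time counts these evaluations and real arithmetic operations.

\subsection{Harmonic Analysis over Product Spaces}

We use the Efron--Stein decomposition $h=\sum_{S\subseteq[n]}h^{=S}$ of a square-integrable function on a product space \cite[Chapter~8]{OD14}. Its terms are orthogonal. The term $h^{=S}$ depends only on the coordinates in $S$ and has mean zero in each of them. Write
\[
h^{=k}:=\sum_{|S|=k}h^{=S},\qquad h^{\le k}:=\sum_{j\le k}h^{=j},\qquad \W[h]:=\sum_{k=1}^d\|h^{=k}\|_2^2 .
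\]
We say that $h$ has degree at most $d$ if $h=h^{\le d}$. Equivalently, $h$ is a sum of functions of at most $d$ coordinates each. For $\rho\in[0,1]$, the noise operator $\T_\rho h=\sum_k\rho^kh^{=k}$ averages $h$ after resampling each coordinate independently with probability $1-\rho$.

Let $\Var_i$ denote variance in coordinate $i$ with the others fixed. Then $\sum_i\E\Var_i[h]=\sum_kk\|h^{=k}\|_2^2$. This sum is at least $\Var[h]$, which is the Efron--Stein inequality, and it is at most $d\|h\|_2^2$ when $h$ has degree at most $d$. The Efron--Stein inequality extends to functions with values in a Euclidean space by summing over an orthonormal basis.

\begin{fact}[Bourgain \cite{Bou80}; see {\cite[Theorem~10.39]{OD14}}]\label{fact:bourgain}
For each $1<s<\infty$ there is a constant $A_s\ge1$ such that $\|h^{\le k}\|_s\le A_s^k\|h\|_s$ and $\|h^{=k}\|_s\le A_s^k\|h\|_s$ for all $N,n,k$ and all $h:[N]^n\to\R$.
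\end{fact}

The second inequality follows from the first after doubling $A_s$. It is essential for us that $A_s$ does not depend on $N$.

\begin{fact}[{\cite[Theorem~10.21]{OD14}}]\label{fact:hyper}
If $P:[K]^n\to\R$ has degree at most $d$, then $\|P\|_4\le(\sqrt3K^{1/4})^d\|P\|_2$. Since $\|P\|_2\le\|P\|_1^{1/3}\|P\|_4^{2/3}$, it follows that $\|P\|_1\ge(9K)^{-d/2}\|P\|_2$.
\end{fact}

\subsection{The Bipartite Statistic}

Let $Z$ be a random vector with finite second moments. Given independent copies $Z_1,\dots,Z_{2m}$, put
\[
\M[Z]:=\Big\langle\frac1m\sum_{j=1}^mZ_j,\ \frac1m\sum_{j=m+1}^{2m}Z_j\Big\rangle .
\]

\begin{lemma}\label{lem:stat}
Let $\zeta=\E Z$ and $F=\|\E ZZ^\top\|_{\mathrm F}$. Then $\M[Z]$ has mean $\|\zeta\|^2$ and variance at most $F^2/m^2+2F\|\zeta\|^2/m$. In particular, if $\zeta\ne0$ and $m\ge100F/\|\zeta\|^2$, then $\M[Z]\ge\|\zeta\|^2/2$ with probability at least $9/10$.
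\end{lemma}

\begin{proof}
Let $\Sigma$ be the covariance matrix of $Z$. Since $0\preceq\Sigma\preceq\E ZZ^\top$, we have $\|\Sigma\|_{\mathrm F}\le F$. By independence, $\E\M[Z]=\|\zeta\|^2$ and
\[
\E\big[\M[Z]^2\big]=\|\zeta\zeta^\top+\Sigma/m\|_{\mathrm F}^2=\|\zeta\|^4+2\zeta^\top\Sigma\zeta/m+\|\Sigma\|_{\mathrm F}^2/m^2 .
\]
This gives the variance bound. The last claim is Chebyshev's inequality.
\end{proof}

\section{An $O((n\log n)^{d/2})$-Sample Algorithm for Product Distributions}

\begin{theorem}\label{thm:ub}
Let $d\ge1$ and $0<\eps\le1/2$, and let $\mu$ be any known product distribution over $\R^n$. Algorithm~1 draws
\[
O_d\Big(\big(n\log(n/\eps)\big)^{d/2}\,\eps^{-(2d+3)(d+2)/2}\Big)
\]
samples, runs in time $(n/\eps)^{O_d(1)}$, and satisfies the following.
\begin{enumerate}
\item On samples from $\mu$, it outputs ``un-truncated'' with probability at least $9/10$.
\item On samples from $\mu|_f$, where $f$ is a degree-$d$ PTF with $\eps\le\vol(f)\le1-\eps$, it outputs ``truncated'' with probability at least $9/10$.
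\end{enumerate}
If every $\mu_i$ is supported on at most $k$ points, a variant achieves 1 and 2 with $O_d((nk)^{d/2}\eps^{-(2d+3)})$ samples, in time $(nk/\eps)^{O_d(1)}$.
\end{theorem}

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 1:} \textsc{Binned-Distinguisher}

\smallskip
With $c_d,C_d$ as in Proposition~\ref{prop:weight}, set
\[
\tau:=\tfrac14c_d(\eps/2)^{2d+3},\qquad B:=\lceil C_d(\eps/2)^{-(2d+3)}\rceil,\qquad N:=\lceil2dn/\tau\rceil .
\]
\begin{enumerate}
\item For each $i\in[n]$, let $t_{i,y}:=q_i((y-\frac12)/N)$ for $y\in[N]$. Partition $[N]$ into bins by applying Lemma~\ref{lem:bins} to these numbers. Choose an orthonormal basis $\mathcal B_i$ of the mean-zero functions on $[N]$ that are constant on bins.
\item Let $\varphi:[N]^n\to\R^D$ list all products $\prod_{i\in S}\chi_i(y_i)$ with $1\le|S|\le d$ and $\chi_i\in\mathcal B_i$.
\item Draw $2m$ samples, where $m:=\lceil100\sqrt D/\tau\rceil$. Round each sample $x$ to $y\in[N]^n$ as follows: independently for each $i$, draw $U_i$ uniformly between $\mu_i((-\infty,x_i))$ and $\mu_i((-\infty,x_i])$, and set $y_i:=\lceil NU_i\rceil$.
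\item Output ``truncated'' if $\M[\varphi(y)]\ge\tau/2$, and ``un-truncated'' otherwise.
\end{enumerate}}}
\end{center}

The rounding turns $\mu$ into the uniform distribution on $[N]^n$. Section~\ref{sec:ub-prelim} works entirely on this finite space and proves that a PTF keeps low-degree weight after binning. Section~\ref{sec:ub-proof} then accounts for the rounding and the sampling error.

\subsection{Useful Preliminaries}\label{sec:ub-prelim}

We first construct the bins. They depend on the marginal but not on the polynomial.

\begin{lemma}[Binning]\label{lem:bins}
Let $N\ge2$ and $B\ge1$ be integers, and let $t_1\le\dots\le t_N$ be reals. In time $N^{O_d(1)}$ one can partition $[N]$ into $O_d(B\log N)$ bins with the following property.

Let $H$ be a Euclidean space, and let $\gamma:\R\to H$ be a polynomial map of degree at most $d$ with $\gamma(t_y)\ne0$ for all $y$. Put $u(y):=\gamma(t_y)/\|\gamma(t_y)\|$, and let $\bar u(y)$ be the average of $u$ over the bin of $y$. Then for every nonzero $w\in H$,
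\[
\E_y\|u(y)-\bar u(y)\|^2\ \le\ \frac{O_d(1)}{B}\ \E_y\min\Big\{1,\frac{\|\gamma(t_y)-w\|^2}{\|w\|^2}\Big\}.
\]
\end{lemma}

\begin{proof}
\emph{Construction.} While at least $d+1$ indices remain, remove a \emph{layer} of $d+1$ of them, chosen as follows. If the remaining $t_y$ take at least $d+1$ distinct values, choose the layer that maximizes the absolute value of the Vandermonde determinant. Otherwise choose a layer containing all the remaining values. Any leftover indices form a final layer.

Number the layers $\Lambda_1,\Lambda_2,\dots$ in order of removal, and for $j\ge0$ let $G_j$ be the union of the $\Lambda_\ell$ with $2^j\le\ell<2^{j+1}$. If $j=0$ or $|G_j|\le B$, split $G_j$ into singleton bins. Otherwise sort $G_j$ and cut it into $B$ consecutive bins, each of size at most $2|G_j|/B$. There are at most $d+1+B\log_2N$ bins.

\smallskip
\emph{Earlier layers control later ones.} Let $\delta(y):=\min\{1,\|\gamma(t_y)-w\|^2/\|w\|^2\}$. If $y$ is removed after the layer $\Lambda$, then
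\[
\gamma(t_y)-w=\sum_{b\in\Lambda}\theta_b\,(\gamma(t_b)-w)\qquad\text{with all }|\theta_b|\le1 .
\]
In the first case of the construction this is Lagrange interpolation: each $\theta_b$ is a ratio of Vandermonde determinants whose denominator is maximal. In the second case $t_y=t_b$ for some $b\in\Lambda$. It follows that $\delta(y)\le(d+1)^2\max_{b\in\Lambda}\delta(b)$.

Let $j\ge1$ with $G_j\ne\emptyset$, and put $\Delta_j:=\max_{y\in G_j}\delta(y)$. Sum the last inequality over the $2^{j-1}$ layers of $G_{j-1}$ and use $|G_j|\le(d+1)2^j$. This gives
\begin{equation}\label{eq:layers}
|G_j|\,\Delta_j\le2(d+1)^3\sum_{y\in G_{j-1}}\delta(y).
\end{equation}

\emph{Oscillation within bins.} The distance from $u(y)$ to $w/\|w\|$ is at most $2$, and also at most $2\|\gamma(t_y)-w\|/\|w\|$. So $u(G_j)$ has diameter at most $4\sqrt{\Delta_j}$. In each bin $I\subseteq G_j$ choose indices $y_I\le y_I'$ that realize the diameter of $u(I)$. The intervals $[y_I,y_I']$ are pairwise disjoint.

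Fix a unit vector $e\in H$ and a real $\theta$. Whether $\ip e{u(y)}>\theta$ is determined by the signs at $t_y$ of the polynomials $\ip e\gamma$ and $\ip e\gamma^2-\theta^2\|\gamma\|^2$. Ignoring any that vanish identically, these have at most $3d$ real roots in total. So the answer changes at most $6d$ times as $y$ increases, and in particular it differs between $y_I$ and $y_I'$ for at most $6d$ bins $I$. Integrating over $\theta$ between the extreme values of $\ip eu$ on $G_j$ yields
\[
\sum_{I\subseteq G_j}|\ip e{u(y_I)-u(y_I')}|\le24d\sqrt{\Delta_j}.
\]
Each term is at most $4\sqrt{\Delta_j}$, so the squares sum to at most $96d\Delta_j$. The values of $u$ lie in the span of the $d+1$ coefficients of $\gamma$. Summing over an orthonormal basis of this span, we obtain
\[
\sum_{I\subseteq G_j}\operatorname{diam}(u(I))^2\le96d(d+1)\Delta_j .
\]
Hence $\sum_{y\in G_j}\|u(y)-\bar u(y)\|^2\le O_d(|G_j|\Delta_j/B)$. Groups split into singletons, including $G_0$, contribute zero. Summing over $j$ and applying \eqref{eq:layers} proves the lemma.
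\end{proof}

\paragraph{Random subgrids.}
Let $K\ge2$, and let $X=(X_{ik})_{i\in[n],k\in[K]}$ have independent uniform entries in $[N]$. For $z\in[K]^n$ put $X(z):=(X_{1z_1},\dots,X_{nz_n})$. For $h:[N]^n\to\R$ define the restriction $h_X:[K]^n\to\R$ by $h_X(z):=h(X(z))$. For a function of both $X$ and $z$, write $\jn{\cdot}_s$ for its $L^s$ norm over both. Since $X(z)$ is uniform for each $z$, we have $\jn{h_X}_s=\|h\|_s$.

\begin{lemma}[High degree survives restriction]\label{lem:leak}
Let $s\ge2d$ be an even integer, and let $h:[N]^n\to\R$ satisfy $h^{\le d}=0$. Then
\[
\jn{(h_X)^{\le d}}_s\le O_s\big(K^{-1/2+d/s}\big)\,\|h\|_s .
\]
\end{lemma}

\begin{proof}
Assume $\|h\|_s=1$, and put $A:=A_s$ and $\rho_0:=K^{-1/s}$. If $A\rho_0>1/4$, then $K=O_s(1)$ and the claim follows from Fact~\ref{fact:bourgain} on each subgrid. So assume $A\rho_0\le1/4$. Define
\[
\Psi(\rho):=\T_\rho(h_X)-(\T_\rho h)_X=\sum_{k\ge0}\rho^k\Psi_k,\qquad\Psi_k:=(h_X)^{=k}-(h^{=k})_X .
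\]
Fact~\ref{fact:bourgain} gives $\jn{\Psi_k}_s\le2A^k$. For $k\le d$ we have $\Psi_k=(h_X)^{=k}$.

\smallskip
\emph{Step 1: $\jn{\Psi(\rho)}_s\le O_s(K^{-1/2})$ for $0\le\rho\le\rho_0$.}
Fix $z$ and put $y:=X(z)$. The noise on $[K]^n$ moves each coordinate to a different value with probability $1-\rho'$, where $\rho':=\rho+(1-\rho)/K$. Let $R\subseteq[n]$ contain each coordinate independently with this probability. Then
\[
\T_\rho(h_X)(z)=\E_R[a_R]\qquad\text{and}\qquad\T_{\rho'}h(y)=\E_R[b_R].
\]
Here $a_R$ is the average of $h_X$ over the points that differ from $z$ exactly on $R$, and $b_R$ is the mean of $h$ after resampling the coordinates of $y$ in $R$.

Fix $R$. For each $i\in R$, order $[K]\setminus\{z_i\}$ independently and uniformly at random. For $\ell\in[K-1]$, let $z^\ell$ agree with $z$ outside $R$ and take the $\ell$th value in each coordinate of $R$. Then $a_R$ is the expectation, over the orderings, of
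\[
\frac1{K-1}\sum_{\ell=1}^{K-1}h(X(z^\ell)).
\]
For fixed orderings and given $y$, the summands are i.i.d.\ with mean $b_R$. The Marcinkiewicz--Zygmund inequality says that the mean of $k$ i.i.d.\ copies of a variable $\xi$ has $s$th central moment at most $O_s(k^{-s/2})\E|\xi|^s$. Apply it given $y$, and then average over $y$. The displayed mean is thus within $O_s(K^{-1/2})$ of $b_R$ in $L^s$. Minkowski's inequality over the orderings and over $R$ now gives
\[
\jn{\T_\rho(h_X)-(\T_{\rho'}h)_X}_s\le O_s(K^{-1/2}).
\]
Finally, $0\le\rho'-\rho\le1/K$ and $A\rho'\le2A\rho_0\le1/2$. Therefore
\[
\|\T_{\rho'}h-\T_\rho h\|_s\le\frac1K\sum_{k\ge1}k(\rho')^{k-1}A^k\le\frac{4A}K ,
\]
which completes Step~1.

\smallskip
\emph{Step 2: extracting coefficients.}
Let $J:=s/2\ge d$. For $\rho\le\rho_0$, the terms of $\Psi(\rho)$ with $k>J$ have total norm at most $4(A\rho_0)^{J+1}=O_s(K^{-1/2})$. By Step~1, the polynomial $\sum_{k=0}^Jt^k\rho_0^k\Psi_k$ therefore has norm $O_s(K^{-1/2})$ at each of $t=0,1/J,\dots,1$. Its coefficients are linear combinations of these $J+1$ values, with weights depending only on $J$. Hence $\rho_0^k\jn{\Psi_k}_s\le O_s(K^{-1/2})$ for $k\le J$. Dividing by $\rho_0^k$ and summing over $k\le d$ proves the lemma.
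\end{proof}

For the rest of this subsection, fix reals $t_{i,1}\le\dots\le t_{i,N}$ for each $i\in[n]$, and bin each coordinate by Lemma~\ref{lem:bins} with parameter $B$. Let $\Pi$ denote conditional expectation on $[N]^n$ given the bins of all coordinates. We regard a polynomial $p$ on $\R^n$ as the function $y\mapsto p(t_{1,y_1},\dots,t_{n,y_n})$ on $[N]^n$. If $\deg p\le d$, then each $p_X$ has degree at most $d$ on $[K]^n$.

\begin{lemma}[Bins nearly determine the normalized polynomial]\label{lem:stable}
Let $p$ be a polynomial of degree at most $d$ with no zero on $[N]^n$, and let $Q_X:=p_X/\|p_X\|_2$. Let $\overline Q_X$ be the conditional expectation of $Q_X$ given the bins of all entries of $X$. Then $\jn{Q_X-\overline Q_X}_2^2\le O_d(1/B)$.
\end{lemma}

\begin{proof}
View $P:=p_X$ and $Q_X$ as vectors in $H=L^2([K]^n)$. The entries of $X$ remain independent given their bins. By the Efron--Stein inequality, $\jn{Q_X-\overline Q_X}_2^2\le\sum_{i,k}V_{ik}$, where $V_{ik}$ is the expected variance of $Q_X$ when $X_{ik}$ varies within its bin and all other entries are fixed.

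Fix $(i,k)$ and the other entries. Let $P_1,\dots,P_K\in L^2([K]^{n-1})$ be the slices of $P$ with $z_i=1,\dots,K$, and let $\bar P$ be their average. Only $P_k$ depends on $X_{ik}$, and $P=\gamma(t_{i,X_{ik}})$ for a polynomial map $\gamma:\R\to H$ of degree at most $d$.

Obtain $w$ from $P$ by replacing $P_k$ with the average of the other slices. Then $w$ is nonzero, does not depend on $X_{ik}$, and satisfies
\[
\|P-w\|_2^2=\frac1K\Big(\frac K{K-1}\Big)^2\|P_k-\bar P\|_2^2\le\frac4K\|P_k-\bar P\|_2^2 .
\]
Since $\|P\|_2\le2\max\{\|w\|_2,\|P-w\|_2\}$, we also have
\[
\min\Big\{1,\frac{\|P-w\|_2^2}{\|w\|_2^2}\Big\}\le\frac{4\|P-w\|_2^2}{\|P\|_2^2}.
\]
Lemma~\ref{lem:bins} now gives
\[
V_{ik}\le\frac{O_d(1)}B\ \E_X\bigg[\frac{\|P_k-\bar P\|_2^2/K}{\|P\|_2^2}\bigg].
\]
For each $X$, the numerators summed over $k$ equal $\E_z\Var_i[P]$. The sum of these over $i$ is at most $d\|P\|_2^2$. Thus $\sum_{i,k}V_{ik}\le O_d(1/B)$.
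\end{proof}

\begin{proposition}[Low-degree weight after binning]\label{prop:weight}
There are constants $c_d\in(0,1]$ and $C_d\ge1$, depending only on $d$, such that the following holds. Let $0<\eps\le1/2$ and $B\ge C_d\eps^{-(2d+3)}$. Let $f=\one\{p\ge0\}$ on $[N]^n$, where $\deg p\le d$, and suppose $\eps\le\E f\le1-\eps$. Then $\W[\Pi f]\ge c_d\eps^{2d+3}$.
\end{proposition}

\begin{proof}
The domain is finite, so adding a small positive constant to $p$ removes its zeros without changing $f$. Let $v:=\E f$ and $s:=4d(2d+1)$. Let $Q_X$ be as in Lemma~\ref{lem:stable}, for a value of $K$ chosen below. We have $\jn{Q_X}_2=1$, and Fact~\ref{fact:hyper} gives
\[
\alpha:=\jn{Q_X}_1\ge(9K)^{-d/2}.
\]
At every point, $f_X-v$ has the same sign as $Q_X$ and has absolute value at least $\eps$. Therefore
\begin{equation}\label{eq:signal}
\E_X\ip{Q_X}{f_X-v}\ge\eps\alpha .
\end{equation}
Decompose $f-v=g+h+e$, where
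\[
g:=(\Pi f)^{\le d}-v,\qquad h:=\Pi f-(\Pi f)^{\le d},\qquad e:=f-\Pi f .
\]
Note that $\|g\|_2^2=\W[\Pi f]$. We bound the contribution of each part to \eqref{eq:signal}.

\smallskip
\emph{The high-degree part.} Interpolation between $L^1$ and $L^2$ gives
\[
\jn{Q_X}_{s/(s-1)}\le\alpha^{1-2/s}\le(9K)^{d/s}\alpha .
\]
By Fact~\ref{fact:bourgain}, $\|h\|_s=O_d(1)$. Since $Q_X$ has degree at most $d$, H\"older's inequality and Lemma~\ref{lem:leak} give a constant $C=C(d)\ge1$ with
\[
\E_X\ip{Q_X}{h_X}=\E_X\ip{Q_X}{(h_X)^{\le d}}\le C\alpha K^{-1/2+2d/s}=C\alpha K^{-d/(2d+1)} .
\]
Choose $K:=\lceil(4C/\eps)^{(2d+1)/d}\rceil$. Then this contribution is at most $\eps\alpha/4$, and
\begin{equation}\label{eq:alpha}
(\eps\alpha)^2\ge\eps^2(9K)^{-d}=\Omega_d(\eps^{2d+3}).
\end{equation}

\emph{The part lost by binning.} For each $z$, the variable $e_X(z)$ has mean zero given the bins of the entries of $X$. Hence $\E_X\ip{\overline Q_X}{e_X}=0$. Since $|e|\le1$, Lemma~\ref{lem:stable} gives
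\[
\E_X\ip{Q_X}{e_X}\le\jn{Q_X-\overline Q_X}_2\le O_d(B^{-1/2}).
\]
By \eqref{eq:alpha}, this is at most $\eps\alpha/4$ if $C_d$ is large enough.

\smallskip
\emph{The low-degree part.} By Cauchy--Schwarz, $\E_X\ip{Q_X}{g_X}\le\|g\|_2$.

\smallskip
Comparing these bounds with \eqref{eq:signal} shows that $\|g\|_2\ge\eps\alpha/2$. The proposition follows from \eqref{eq:alpha}.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:weight} and~\ref{thm:ub}}\label{sec:ub-proof}

Use the parameters of Algorithm~1, and note that $\tau\le\eps/2$. Let $U$ be uniform on $(0,1)^n$, and set $x_i=q_i(U_i)$ and $y_i=\lceil NU_i\rceil$. Then $x\sim\mu$ and $y$ is uniform on $[N]^n$. Step~3 of the algorithm samples from the conditional law of $U$ given $x$.

Let $f$ be a degree-$d$ PTF with $v:=\vol(f)\in[\eps,1-\eps]$. Define two functions on $[N]^n$:
\[
\tilde f(y):=\E[f(x)\mid y],\qquad f^\circ(y):=f(t_{1,y_1},\dots,t_{n,y_n}).
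\]
With all other coordinates fixed, $u\mapsto f(\dots,q_i(u),\dots)$ changes value at most $2d$ times, because $q_i$ is monotone. So it is constant on all but at most $2d$ of the $N$ rounding intervals. Replacing $x_i$ by $t_{i,y_i}$ one coordinate at a time gives
\[
\Pr[f(x)\ne f^\circ(y)]\le2dn/N\le\tau .
\]
Consequently $\E f^\circ\in[\eps/2,1-\eps/2]$ and $\|\tilde f-f^\circ\|_2\le\sqrt\tau$. Proposition~\ref{prop:weight}, applied with $\eps/2$, gives $\W[\Pi f^\circ]\ge4\tau$.

The coordinates of $\varphi$ form an orthonormal basis of the functions of the bins that live on levels $1,\dots,d$. Hence $\|\E[f^\circ\varphi]\|^2=\W[\Pi f^\circ]$. By the triangle inequality and Bessel's inequality,
\begin{equation}\label{eq:mean}
\big\|\E[f(x)\varphi(y)]\big\|=\big\|\E[\tilde f\varphi]\big\|\ge2\sqrt\tau-\sqrt\tau=\sqrt\tau .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:weight}]
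We may assume $0<v<1$, and we take $\eps=\min\{v,1-v\}$. For each $S$ we have $\E[f(x)\mid U_S]=\E[f(x)\mid x_S]$. So $f(x)$, viewed as a function of $U$, has the same Efron--Stein weights as $f$ has under $\mu$. The coordinates of $\varphi(y)$ are orthonormal functions of $U$ on levels $1,\dots,d$. Bessel's inequality and \eqref{eq:mean} give $\W[f]\ge\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Apply Lemma~\ref{lem:stat} to $Z=\varphi(y)$.

\smallskip
\emph{Case 1: the samples come from $\mu$.} Here $\zeta=0$ and $F=\sqrt D$. By Chebyshev's inequality, $\Pr[\M[Z]\ge\tau/2]\le4D/(m\tau)^2<1/10$.

\smallskip
\emph{Case 2: the samples come from $\mu|_f$.} A rounded sample has density $\tilde f/v\le1/v$ with respect to the uniform measure. Thus $\E ZZ^\top\preceq I/v$, and so $F\le\sqrt D/v$. By \eqref{eq:mean}, $\|\zeta\|^2\ge\tau/v^2$. Hence $100F/\|\zeta\|^2\le100\sqrt D/\tau\le m$, and $\M[Z]\ge\tau/2$ with probability at least $9/10$.

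\smallskip
We have $D=O_d((nB\log N)^d)$ and $\log N=O_d(\log(n/\eps))$. Substituting into $m=\lceil100\sqrt D/\tau\rceil$ gives the stated number of samples. Every step takes time polynomial in $n,N,D$ and $m$.

Finally, suppose each $\mu_i$ has at most $k$ support points. Omit the rounding and binning, and let $\mathcal B_i$ be an orthonormal basis of the mean-zero functions in $L^2(\mu_i)$. Then $D=O_d((nk)^d)$. In Case~2 we have $\|\zeta\|^2=\W[f]/v^2\ge\tau/v^2$, by the proof of Theorem~\ref{thm:weight}. The rest of the analysis is unchanged.
\end{proof}

\section{An $\Omega((n\log n)^{d/2})$-Sample Lower Bound}

\begin{theorem}\label{thm:lb}
Fix $d\ge1$. For every sufficiently large $n$ there is a symmetric distribution $\nu$ on $\R$ with the following property. Suppose an algorithm
\begin{enumerate}
\item outputs ``un-truncated'' with probability at least $2/3$ on samples from $\nu^{\otimes n}$, and
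\item outputs ``truncated'' with probability at least $2/3$ on samples from $\nu^{\otimes n}|_f$, for every degree-$d$ PTF $f$ of volume $1/2$.
\end{enumerate}
Then it uses $\Omega_d((n\log n)^{d/2})$ samples.
\end{theorem}

\subsection{Useful Preliminaries}

Let $r$ be the largest power of two with $r\le n/d$, and let $L:=\lfloor(\log_2r)/(d+2)\rfloor$. Then $Lr=\Theta_d(n\log n)$ and $r4^{-L}\ge2^{Ld}$.

A \emph{random weight vector} $\lambda\in\R^r$ is drawn as follows. Choose disjoint sets $S_1,\dots,S_L\subseteq[r]$ with $|S_j|=r2^{-j}$ uniformly at random. Put $\lambda_i:=2^j/(Lr)$ for $i\in S_j$, and $\lambda_i:=0$ for all other $i$. Note that $\sum_i\lambda_i=1$.

\begin{lemma}\label{lem:overlap}
Let $\lambda,\lambda'$ be independent random weight vectors, and let $Y:=Lr\sum_i\min\{\lambda_i,\lambda_i'\}^2$. Then $Y\le2^L$ always, and $\Pr[Y>8]\le L\exp(-2^{Ld})$.
\end{lemma}

\begin{proof}
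The first claim holds because $\sum_i\lambda_i^2\le\max_i\lambda_i=2^L/(Lr)$. For the second, let $n_j$ count the indices at which both weights are at least $2^j/(Lr)$. Then
\[
Y\le\frac1{Lr}\sum_{j=1}^L4^jn_j .
\]
The count $n_j$ is the size of the intersection of two independent uniform subsets of $[r]$ of a fixed size at most $2r2^{-j}$. So it is hypergeometric with mean at most $4r4^{-j}$. The Chernoff bound, which is valid for sampling without replacement \cite{Hoe63}, gives
\[
\Pr[n_j>8r4^{-j}]\le\exp(-\tfrac43r4^{-j})\le\exp(-2^{Ld}).
\]
If none of these $L$ events occurs, then $Y\le8$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

Set $m:=\lfloor\frac1{10}(Lr/8)^{d/2}\rfloor=\Theta_d((n\log n)^{d/2})$. Let $\nu$ be the law of $\sigma\xi^{-\beta}$, where $\sigma$ is a uniform sign, $\xi$ is an independent standard exponential variable, and $\beta>0$ will be chosen below. Arrange $dr$ of the coordinates in $d$ groups, and write them as $x_{a,i}=\sigma_{a,i}\xi_{a,i}^{-\beta}$ for $a\in[d]$ and $i\in[r]$.

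\paragraph{The random PTF.}
Draw independent random weight vectors $\lambda_1,\dots,\lambda_d$, and independent uniform signs $s(\iota)$ for $\iota\in[r]^d$. Let
\[
p(x):=\sum_{\iota\in[r]^d}s(\iota)\prod_{a=1}^d\lambda_{a,\iota_a}^{\beta}\,x_{a,\iota_a},\qquad f:=\one\{p\ge0\}.
\]
The polynomial $p$ is nonzero and $\nu$ has a density, so $p(x)\ne0$ almost surely. Negating the first group negates $p$. Hence $\vol(f)=1/2$, and $\nu^{\otimes n}|_f$ has density $1+\operatorname{sign}p$ with respect to $\nu^{\otimes n}$.

Let $I_a$ be the almost surely unique index $i$ that maximizes $\lambda_{a,i}/\xi_{a,i}$. For $\lambda_{a,i}>0$ the variable $\xi_{a,i}/\lambda_{a,i}$ is exponential with rate $\lambda_{a,i}$, so $\Pr[I_a=i]=\lambda_{a,i}$. The term of $p$ indexed by $\iota$ has absolute value $(\prod_a\lambda_{a,\iota_a}/\xi_{a,\iota_a})^\beta$. Thus the unique largest term has sign
\[
G:=s(I_1,\dots,I_d)\prod_{a=1}^d\sigma_{a,I_a}.
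\]
For almost every $(\sigma,\xi)$, we have $\operatorname{sign}p=G$ for all large $\beta$. There are finitely many outcomes of $(\lambda,s)$. We can therefore fix $\beta$ so that $\Pr_x[\operatorname{sign}p\ne G]\le1/(100m)$ for all of them.

Since $\E_xG=0$, the function $1+G$ is a probability density. Replacing $1+\operatorname{sign}p$ by $1+G$ changes the law of $m$ samples by at most $1/100$ in total variation.

\paragraph{The second moment.}
Let $\mathcal D_1$ be the law of $m$ samples from $\nu^{\otimes n}$. Let $\mathcal D_2$ be obtained by drawing $(\lambda,s)$ once and then drawing $m$ samples with density $1+G$. If $G'$ comes from an independent copy $(\lambda',s')$, then
\[
1+\chi^2(\mathcal D_2\,\|\,\mathcal D_1)=\E\big[(1+\ip G{G'})^m\big]\le\E\exp\big(m\ip G{G'}\big).
\]
Averaging over the signs $\sigma$ removes every outcome in which $I_a\ne I_a'$ for some $a$. Therefore
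\[
\ip G{G'}=\sum_{\iota\in[r]^d}s(\iota)s'(\iota)\prod_{a=1}^d\Pr[I_a=I_a'=\iota_a],
\]
and $\Pr[I_a=I_a'=i]\le\min\{\lambda_{a,i},\lambda_{a,i}'\}$.

Let $Y_a$ be the quantity in Lemma~\ref{lem:overlap} for the pair $\lambda_a,\lambda_a'$. The products $s(\iota)s'(\iota)$ are independent uniform signs, and $\cosh t\le e^{t^2/2}$. So for fixed weights,
\[
\E_{s,s'}\exp\big(m\ip G{G'}\big)\le\exp\Big(\frac{m^2}2\prod_{a=1}^d\frac{Y_a}{Lr}\Big)\le\exp\Big(\frac1{200}\prod_{a=1}^d\frac{Y_a}8\Big).
\]
The right side is at most $e^{1/200}$ if every $Y_a\le8$, and it is always at most $\exp(2^{Ld}/2)$. By Lemma~\ref{lem:overlap},
\[
1+\chi^2(\mathcal D_2\,\|\,\mathcal D_1)\le e^{1/200}+dL\exp(-2^{Ld}/2)\le1.01
\]
for large $n$. Hence the total variation distance between $\mathcal D_1$ and $\mathcal D_2$ is at most $\frac12\sqrt{0.01}=0.05$.

It follows that $m$ samples from the random truncation $\nu^{\otimes n}|_f$ are within distance $0.06$ of $\mathcal D_1$. An algorithm as in the theorem needs distance at least $1/3$, so it must use more than $m$ samples. \qed

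\appendix

\section{Detecting Truncation of Arbitrarily Small Volume}\label{app:regular}

We prove Theorem~\ref{thm:regular}. In \cite{DLNS24}, the lower bound on the volume serves to control the variance of the statistic under truncation. We instead treat a large variance as further evidence of truncation.

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
Let $D:=\binom{n+d}d$. Let $\varphi$ list an orthonormal basis of the mean-zero polynomials of degree at most $d$ in $L^2(\calP)$. It has at most $D-1$ coordinates. Note that $\kappa\ge1$, and put
\[
\eta:=\frac1{64\kappa^2},\qquad R:=\frac D\eta,\qquad\mathcal E:=\{x:\|\varphi(x)\|^2>R\},\qquad\psi:=(\varphi\one_{\mathcal E^c},\,\one_{\mathcal E}).
\]
Then $\|\psi\|^2\le R$ everywhere, and $\calP(\mathcal E)\le\eta$ by Markov's inequality. Draw $2m$ samples, where $m:=\lceil C\kappa^4\sqrt D/\eps^2\rceil$ for a large absolute constant $C$. Output ``truncated'' if and only if at least one of the following holds:
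\[
\text{(a) }\ \M[\varphi]\ge\frac{\eps^2}{2\kappa^2},\qquad\text{(b) }\ \M[\psi]\ge\frac1{16\kappa^2},\qquad\text{(c) }\ \M[\psi\otimes\psi]\ge100D .
\]
All three statistics can be computed in polynomial time.

\smallskip
\emph{No truncation.} Under $\calP$ we have $\E\varphi=0$, $\E\varphi\varphi^\top=I$ and $\E\psi\psi^\top\preceq I$. By Bessel's inequality,
\[
\|\E\psi\|^2=\|\E[\varphi\one_{\mathcal E}]\|^2+\calP(\mathcal E)^2\le2\eta=\frac1{32\kappa^2}.
\]
Lemma~\ref{lem:stat} and Chebyshev's inequality show that (a) and (b) each have probability at most $1/100$. The statistic in (c) is an average of squared inner products, so it is nonnegative. Its mean is $\|\E\psi\psi^\top\|_{\mathrm F}^2\le D$. By Markov's inequality, (c) also has probability at most $1/100$.

\smallskip
Now let $f=\one\{p\ge0\}$ have volume $v\in(0,1-\eps]$, and write $\E_f$ for expectation under $\calP|_f$. Since $v<1$, the polynomial $p$ is nonzero in $L^2(\calP)$, and we scale it so that $\|p\|_2=1$. Then $\|p\|_1\ge1/\kappa$, and almost surely $p=\E p+\ip w\varphi$ for some $w$ with $\|w\|\le1$.

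\smallskip
\emph{Truncation with $v\ge1/(16\kappa^2)$.} We have
\[
v\ip w{\E_f\varphi}=\E[(f-v)p]\ge\min\{v,1-v\}\,\|p\|_1 ,
\]
so $\|\E_f\varphi\|\ge\eps/\kappa$. Also $\|\E_f\varphi\varphi^\top\|_{\mathrm F}\le\sqrt D/v\le16\kappa^2\sqrt D$. By Lemma~\ref{lem:stat}, (a) holds with probability at least $9/10$.

\smallskip
\emph{Truncation with $v<1/(16\kappa^2)$.} By Cauchy--Schwarz, $\E[pf]\le\sqrt v\le1/(4\kappa)$. Therefore
\[
\E p=2\E[pf]-\|p\|_1\le-\frac1{2\kappa}.
\]
So $\ip w\varphi\ge1/(2\kappa)$ almost surely on $\{f=1\}$. It follows that $\ip{(w,1)}\psi\ge1/(2\kappa)$ there, both on and off $\mathcal E$. Hence $\|\E_f\psi\|^2\ge1/(8\kappa^2)$.

Let $F:=\|\E_f\psi\psi^\top\|_{\mathrm F}$. If $F^2\le200D$, then Lemma~\ref{lem:stat} shows that (b) holds with probability at least $9/10$.

If $F^2>200D$, consider $Z=\psi\otimes\psi$, and let $\psi'$ be an independent copy of $\psi$. Then $\|\E_fZ\|^2=F^2=\E_f\ip\psi{\psi'}^2$, and
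\[
\|\E_fZZ^\top\|_{\mathrm F}^2=\E_f\ip\psi{\psi'}^4\le R^2F^2 .
\]
Lemma~\ref{lem:stat} applies as soon as $m\ge100R/F$, which holds because $R/F=O(\kappa^2\sqrt D)$. Thus $\M[Z]\ge F^2/2>100D$ with probability at least $9/10$, and in that event (c) holds.
\end{proof}

\end{document}
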